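\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\mf}{\mathbf}
\newcommand{\e}{\varepsilon}
\newcommand{\T}{\mathbb{T}^2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Rough and Multifractal Limits of\\ Dynamic Spatiotemporal ARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a dynamic spatiotemporal ARCH model, the volatility of a region responds to the returns of its neighbors. We ask when these local spillovers move the risk of the whole market, and how. We place the first-order model on a two-dimensional periodic lattice with $n$ regions, let the sum of its spatial, temporal and spatiotemporal coefficients approach one at rate $1/n$, and keep the innovation distribution fixed. We prove a scaling limit in which market variance is the mass of a Gaussian multiplicative chaos driven by the stochastic heat equation. One explicit function $\lambda^2$ of the model parameters separates three regimes. If $\lambda^2<4$, the market index converges to a stochastic volatility process with heavy-tailed, rough variance. The exact roughness exponent is $1/2-\lambda^2/4$ for $\lambda\le1$ and $(1-\lambda/2)^2$ for $\lambda\ge1$, while the price of a single region converges to a multifractal random walk. If $4\le\lambda^2<8$, the index still has a continuous limit, but its quadratic variation is singular. If $\lambda^2>8$, a positive share of the variance falls in a vanishing fraction of the periods, and no normalization yields a non-degenerate continuous limit. All three regimes occur with one time lag, queen contiguity weights and Gaussian innovations.
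\end{abstract}

\section{Introduction}\label{s1}

An autoregressive conditional heteroscedasticity (ARCH) model explains volatility clustering by feeding past squared outcomes back into the variance \citep{Engle}. Spatial versions extend this feedback to neighboring locations \citep{Sato,OSG}. \citet{ODT} combine both mechanisms in their dynamic spatiotemporal ARCH model. They estimate it by GMM and use the average volatility over regions to describe the risk of a housing market. This use raises a basic question: can purely local spillovers move the risk of an entire market? On a regular lattice, and under the stability condition of their estimation theory, they cannot. The average obeys a law of large numbers, and every market-wide movement has to be supplied by regressors or time effects. In this paper, we show that the answer changes at the edge of the stability region, and we determine how market risk behaves there.

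Let $\rho$, $\gamma$ and $\delta$ be the spatial, temporal and spatiotemporal coefficients, and let $1-\rho-\gamma-\delta$ be of order $1/n$, where $n$ is the number of regions. The behavior of the market over $n$ periods is then governed by
\[
\lambda^2=\frac{\sigma^2}{2\pi v(1-\rho)(1-\gamma)},
\]
where $\sigma^2$ is the variance of the log-squared innovation and $v$ measures the spread of the spatial weights. For $\lambda^2<8$, the market index converges to a Brownian motion run on an independent random clock. The clock has a derivative that serves as spot variance exactly when $\lambda^2<4$. This spot variance is rough and heavy-tailed, and we compute both exponents. For $\lambda^2>8$, the index has no non-degenerate continuous limit.

The log-square transformation makes the model linear, but a central limit theorem for the transformed model does not settle these questions. Market variance is a sum of exponentials, and it is carried by rare regions in which the log-squared return is far above its mean. Our approach is to replace each squared return by its forecast from the distant past. The logarithms of these forecasts are asymptotically Gaussian. We bound the successive forecast revisions by a martingale inequality that remains effective up to the thresholds, and a change of measure shows that the thresholds cannot be improved.

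The classical result of this type is due to \citet{Nelson}, who shrinks the ARCH coefficient of a nearly integrated univariate model and obtains a diffusion for the variance. To our knowledge, no counterpart is available for spatiotemporal ARCH models, whose theory has concentrated on specification and estimation \citep{ODT2,Review,Dogan}. Our limit differs from the existing ones in three ways. First, the variance is not a diffusion. It is rough, as \citet{GJR} find for equity indices. Second, the roughness is not built into the memory of the model. Existing derivations of rough volatility use a heavy-tailed kernel \citep{JR,Horst} or heterogeneous memory horizons \citep{Rama}, whereas our regions are identical and have one time lag. That a network can create memory in a linear model is shown by \citet{Schennach}. Finally, a single region converges to a multifractal random walk of the type introduced by \citet{BDM}, which corresponds to roughness exponent zero, although the index has a positive exponent. \citet{WMB} report this contrast between stocks and indices, and \citet{Zarhali} reproduce it by postulating a rough common factor. Here the contrast arises, qualitatively, from aggregation alone.

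The limiting measures belong to the theory of Gaussian multiplicative chaos \citep{Kahane,RV}. For the stochastic heat equation, the space-time chaos and its critical value $8$ appear in \citet{Garban}; see also \citet{EVS}. Chaos built from non-Gaussian random Fourier series is studied by \citet{Junnila} and \citet{BRG}. We do not claim these objects as new. Our contribution is the limit theorem for the ARCH model, the classification of the market index, and the exact time regularity of its variance.

As an example, we evaluate the formulas for queen contiguity weights and Gaussian innovations. For $\rho=\gamma=0.2$, the roughness exponent is $0.13$, and the limiting market return has moments up to order $4.9$. Neither number is an input of the model.

The paper is arranged as follows. Section~\ref{spec} defines the model and the measures of market risk. Section~\ref{main} constructs the limit and states the assumptions and results. Section~\ref{ex} contains the example, and Section~\ref{conc} concludes. All proofs are in the Appendix.

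\section{Model Specification}\label{spec}

There are $n=L^2$ regions, indexed by the periodic lattice $\mathbb{Z}_L^2$. As in \citet{HK}, periodicity removes boundary effects. For $t\in\mathbb{Z}$, the return of region $i$ follows the first-order model of \citet{ODT},
\begin{align}
y_{it}&=h_{it}^{1/2}\e_{it},\label{m1}\\
\log h_{it}&=\rho\sum_j m_{ij}\log y_{jt}^2+\gamma\log y_{i,t-1}^2+\delta_n\sum_j m_{ij}\log y_{j,t-1}^2+\mf{x}_{it}'\boldsymbol{\beta}+\mu_i+\alpha_t.\label{m2}
\end{align}
The weights are $m_{ij}=\omega(j-i)$ for a fixed probability function $\omega$ on $\mathbb{Z}^2$, and we put $v=\sum_x x_1^2\,\omega(x)$. Rook contiguity has $v=1/2$ and queen contiguity has $v=3/4$.

Let $u_{it}=\log\e_{it}^2-\E\log\e_{it}^2$ and $\sigma^2=\var(u_{it})$. Define $\mf{M}=(m_{ij})$, $\mf{S}=\mf{I}_n-\rho\mf{M}$ and $\mf{A}=\mf{S}^{-1}(\gamma\mf{I}_n+\delta_n\mf{M})$. We work with the solution started in the infinite past, which exists under the assumptions of Section~\ref{main}. It satisfies
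\begin{equation}\label{Z}
Z_{it}:=\log y_{it}^2-\E\log y_{it}^2=\sum_{s\ge0}\sum_j\psi_s(i-j)\,u_{j,t-s},\qquad \psi_s(i-j)=(\mf{A}^s\mf{S}^{-1})_{ij}.
\end{equation}
The regressors and the fixed effects multiply $y_{it}$ by a non-stochastic factor. They therefore cancel from the standardized returns and their squares,
\[
r_{it}=\frac{y_{it}}{(\E y_{it}^2)^{1/2}},\qquad w_{it}=r_{it}^2=\frac{e^{Z_{it}}}{\E e^{Z_{it}}}.
\]
Any common movement that remains in $w_{it}$ is due to the spillovers.

We map the lattice onto the unit torus $\T$ and take $n$ periods as one unit of time. Put $W_n(t,x)=w_{\lfloor Lx\rfloor,\lceil nt\rceil}$ and, for bounded measurable $f$,
\begin{equation}\label{func}
V_n(t,f)=\int_{\T}f(x)W_n(t,x)\,dx,\quad \tau_n(t)=\int_0^tV_n(s,1)\,ds,\quad \tau_n^\circ(t)=\int_0^tW_n(s,0)\,ds.
\end{equation}
Thus $V_n(t):=V_n(t,1)$ is the average squared return at one date, $\tau_n$ is the accumulated variance of the market, and $\tau_n^\circ$ is that of one region. The corresponding log-prices are
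\[
P_n(s/n)=\frac1n\sum_{t=1}^s\sum_i r_{it},\qquad P_n^\circ(s/n)=\frac1{\sqrt n}\sum_{t=1}^s r_{0t},\qquad s=0,\dots,n,
\]
interpolated linearly on $[0,1]$. We call $P_n$ the market index.

\section{The Scaling Limit}\label{main}

Our results rest on the following assumptions.

\begin{assumption}\label{a1}
The $\e_{it}$ are i.i.d.\ and symmetric with unit variance, and their distribution does not depend on $n$. Moreover, $\sigma^2>0$, $\E|\log\e_{it}^2|^3<\infty$, and $\E|\e_{it}|^\nu<\infty$ for some $\nu>2\bar\psi$, where $\bar\psi=\sum_{l\ge0}\rho^l\omega^{*l}(0)$ and $\omega^{*l}$ is the $l$-fold convolution of $\omega$.
\end{assumption}

\begin{assumption}\label{a2}
The function $\omega$ has finite support, is invariant under the symmetries of the square, and satisfies $\omega(0,0)=0$ and $\omega(1,0)>0$.
\end{assumption}

\begin{assumption}\label{a3}
The coefficients $\rho\in[0,1)$ and $\gamma\in(0,1)$ are fixed, $\delta_n\ge-\rho\gamma$, and $\kappa_n:=n(1-\rho-\gamma-\delta_n)$ is positive and converges to $\kappa\in(0,\infty]$.
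\end{assumption}

\begin{assumption}\label{a4}
The terms $\mf{x}_{it}'\boldsymbol{\beta}+\mu_i+\alpha_t$ are non-stochastic and, for each $n$, bounded in $t$.
\end{assumption}

In Assumption~\ref{a1}, symmetry makes the signs of the returns independent of their sizes, so that the returns are martingale differences despite the instantaneous feedback. The bound on $\nu$ is close to necessary, because $y_{it}^2$ contains the factor $|\e_{it}|^{2\psi_0(0)}$ and $\psi_0(0)\to\bar\psi$. Assumption~\ref{a2} covers the usual contiguity and distance-band weights. In Assumption~\ref{a3}, the bound on $\delta_n$ makes $\mf{A}$ non-negative, and it holds automatically for large $n$ when $\kappa<\infty$. The stability condition of \citet[Assumption 5]{ODT} corresponds to $\kappa_n/n$ being bounded away from zero. Assumption~\ref{a4} only ensures that $\E\log y_{it}^2$ is well defined.

We now construct the limit for $\kappa<\infty$. Put
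\begin{equation}\label{lambda}
b=\frac{\kappa}{1-\rho},\qquad D=\frac{(1-\gamma)v}{1-\rho},\qquad \lambda^2=\frac{\sigma^2}{2\pi v(1-\rho)(1-\gamma)}.
\end{equation}
Let $g_s$ be the $N(\mf{0},s\mf{I}_2)$ density wrapped on $\T$, and let $\xi$ be Gaussian white noise on $\mathbb{R}\times\T$. For $0<a\le1$, define the continuous Gaussian field
\[
X^a(t,x)=\int_{-\infty}^{t-a}\!\int_{\T}K(t-s,x-y)\,\xi(ds,dy),\qquad K(s,x)=\frac{\sigma}{1-\rho}\,e^{-bs}g_{Ds}(x).
\]
This is the forecast, at horizon $a$, of the stationary solution of the stochastic heat equation $\partial_tX=\frac D2\nabla^2X-bX+\frac{\sigma}{1-\rho}\xi$. By the semigroup property of $g$,
\begin{equation}\label{cov}
\cov\big(X^a(t,x),X^{a'}(t',x')\big)=\Gamma(s_0,x-x'),\qquad s_0=\max(t'-t+2a,\;t-t'+2a'),
\end{equation}
where $\Gamma(s_0,x)=\pi D\lambda^2\int_{s_0}^\infty e^{-bs}g_{Ds}(x)\,ds$. Write $|x|$ for the distance to the origin on the torus. Since $g_s(x)=(2\pi s)^{-1}e^{-|x|^2/(2s)}+O(1)$, we have
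\begin{equation}\label{log}
\Gamma(s_0,x)=\frac{\lambda^2}{2}\log\frac{1}{s_0+|x|^2}+O(1)\qquad\text{uniformly in } x\in\T,\ 0<s_0\le3.
\end{equation}
Let $\Gamma_a=\Gamma(2a,0)$ be the variance of $X^a$, and put $W^a=\exp(X^a-\Gamma_a/2)$. Define $V^a$, $\tau^a$ and $\tau^{\circ a}$ by \eqref{func} with $W^a$ in place of $W_n$. Our first result identifies the limit of the ARCH model with the limit of these objects as $a\to0$.

\begin{thm}\label{t1}
Let Assumptions~\ref{a1}--\ref{a4} hold, with $\kappa<\infty$ in parts 1--3.
\begin{enumerate}
\item If $\lambda^2<4$, then $V(t,f)=\lim_{a\to0}V^a(t,f)$ exists in $L^1$, and it is almost surely positive when $f$ is the indicator of a square. Every finite family $V_n(t_l,f_l)$ converges jointly in distribution to $V(t_l,f_l)$. If $\lambda^2\ge4$, then $V_n(t)\to0$ in probability.
\item If $\lambda^2<8$, there is a continuous, strictly increasing process $\tau$ such that $\E\sup_{t\in[0,1]}|\tau^a(t)-\tau(t)|\to0$ as $a\to0$, and
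\[
(\tau_n,P_n)\xrightarrow{d}(\tau,B\circ\tau)\quad\text{in } C[0,1]^2,
\]
where $B$ is a standard Brownian motion independent of $\tau$. If $\lambda^2\ge8$, then $\tau_n(1)\to0$ in probability.
\item Part 2 holds for a single region, that is, for $\tau^{\circ a}$, $\tau_n^\circ$, $P_n^\circ$ and a limit $\tau^\circ$, with the threshold $8$ replaced by $4$.
\item If $\kappa=\infty$, then below the respective thresholds the same convergence holds with $V(t,f)=\int f$ and $\tau(t)=\tau^\circ(t)=t$. If $\kappa_n/n$ is bounded away from zero, it holds for every $\lambda$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{p1}.
\end{proof}

Part 4 is the law of large numbers mentioned in the Introduction. In parts 1--3 the limits are random, and they depend on the innovation distribution only through $\sigma^2$. By \eqref{log}, the field that generates $\tau^\circ$ has covariance $\frac{\lambda^2}{2}\log(1/|t-t'|)+O(1)$, so $B\circ\tau^\circ$ is a multifractal random walk.

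Because $h_{it}$ can depend on $\e_{it}$, there are three natural measures of market risk at one date. They are the average squared return $V_n$, the average volatility $n^{-1}\sum_ih_{it}/\E h_{it}$, and the conditional variance of $n^{-1/2}\sum_ir_{it}$ given the past. For $\lambda^2<4$ they differ by $o_p(1)$, so part 1 applies to each of them (see the remark after Lemma~\ref{l4}).

The next result shows that the market index changes its nature at $\lambda^2=4$ and at $\lambda^2=8$. Write $V(t)=V(t,1)$. Let $\Theta_n(\eta)$ be the largest share of $\sum_{t=1}^n\sum_iw_{it}$ that comes from at most $\eta n$ consecutive periods.

\begin{thm}\label{t2}
Let Assumptions~\ref{a1}--\ref{a4} hold with $\kappa<\infty$.
\begin{enumerate}
\item If $\lambda^2<4$, then $\tau(t)=\int_0^tV(s)\,ds$, whereas the measure $d\tau^\circ$ is almost surely singular with respect to Lebesgue measure.
\item If $4\le\lambda^2<8$, then $d\tau$ is almost surely singular.
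\item If $\lambda^2>8$, then
\begin{equation}\label{share}
\liminf_{n\to\infty}\E\,\Theta_n(\eta)\ge1-\frac{\sqrt8}{\lambda}\qquad\text{for every }\eta>0.
\end{equation}
Moreover, there are no $c_n>0$, deterministic or random, for which $c_nP_n$ converges in distribution in $C[0,1]$ to a process that is almost surely not identically zero.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{p2}.
\end{proof}

In the first regime, the index follows a stochastic volatility model with the stationary spot variance $V$, although none of its components has a spot variance. Our last result gives the exact exponents of this model.

\begin{thm}\label{t3}
Let Assumptions~\ref{a1}--\ref{a4} hold with $\kappa<\infty$ and $\lambda^2<4$. Put $p_*=\min(2,2/\lambda)$ and
\begin{equation}\label{H}
H=\begin{cases}1/2-\lambda^2/4,&0<\lambda\le1,\\ (1-\lambda/2)^2,&1\le\lambda<2.\end{cases}
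\end{equation}
\begin{enumerate}
\item For every $t$, as $\Delta\downarrow0$,
\[
\frac{\log|V(t+\Delta)-V(t)|}{\log\Delta}\xrightarrow{p}H,\qquad
\E|V(t+\Delta)-V(t)|^q=\Delta^{qH+o(1)}\quad\text{for }0<q\le p_*.
\]
The first statement also holds for $\log V$.
\item The one-period market return $n^{-1/2}\sum_ir_{it}$ converges in distribution to $V(0)^{1/2}\mathcal{N}$, where $\mathcal{N}$ is an independent standard normal variable. The absolute moment of order $q>0$ of this limit is finite if $q<8/\lambda^2$ and infinite if $q>8/\lambda^2$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Appendix~\ref{p3}.
\end{proof}

As $\lambda$ runs through $(0,2)$, the exponent $H$ takes every value in $(0,1/2)$. The value $1/2$ of a diffusion is never attained. The change of formula at $\lambda=1$ is analogous to a transition in the fluctuations of branching random walk martingales \citep{IKM}.

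\section{Example: Market risk under queen contiguity}\label{ex}

Consider queen contiguity weights and Gaussian innovations, as in the simulations of \citet{ODT}. Then $v=3/4$ and $\sigma^2=\pi^2/2$, so that
\[
\lambda^2=\frac{\pi}{3(1-\rho)(1-\gamma)}.
\]
The variance is rough if $(1-\rho)(1-\gamma)>\pi/12$ and singular if $\pi/24<(1-\rho)(1-\gamma)\le\pi/12$. There is no non-degenerate continuous limit if $(1-\rho)(1-\gamma)<\pi/24$. Table~\ref{tab} lists some cases.

\begin{table}[ht]
\caption{Values of \eqref{lambda} and \eqref{H} for $\delta_n=1-\rho-\gamma-\kappa/n$.}\label{tab}
\begin{center}
\begin{tabular}{ccrlcc}
\hline
$\rho$&$\gamma$&$\lambda^2$&Regime&$H$&Moment index $8/\lambda^2$\\
\hline
0.1&0.1&1.29&rough variance&0.19&6.2\\
0.2&0.2&1.64&rough variance&0.13&4.9\\
0.4&0.2&2.18&rough variance&0.07&3.7\\
0.2&0.8&6.54&singular variance&--&--\\
0.6&0.8&13.09&no continuous limit&--&--\\
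\hline
\end{tabular}
\end{center}
\end{table}

In this example $\lambda^2>\pi/3>1$, so $H<0.24$ throughout the first regime. Eliminating $\lambda$ shows that the moment index equals $2/(1-\sqrt H)^2$. The model thus ties the tails of the market return to the roughness of its variance.

The Berlin estimates of \citet{ODT} are $(\hat\rho,\hat\gamma,\hat\delta)=(0.403,0.191,-0.074)$. They satisfy the sign restrictions in Assumption~\ref{a3}, but their sum is only $0.52$. On a regular lattice, such coefficients fall under part 4 of Theorem~\ref{t1}. Statistically significant spillovers therefore need not generate market-wide risk.

\section{Conclusion}\label{conc}

We derived the scaling limit of the dynamic spatiotemporal ARCH model at the boundary of its stability region. Local spillovers then survive aggregation, and a single explicit parameter decides whether the market index has a rough spot variance, a singular variance, or no continuous limit. In the first case, we obtained the exact roughness exponent and moment index.

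Several questions remain open. First, for $\lambda^2>8$ we ruled out a continuous limit but did not identify a discontinuous one, and for $\lambda^2=8$ we showed only that normalization by the mean fails. Second, our proofs use a periodic lattice, and an irregular map would require a substitute for Lemma~\ref{l2}. Finally, inference on $\lambda$ calls for an estimation theory that remains valid near the boundary.

\newpage
\appendix
\noindent{\textbf{\Large Appendix}}

\section{Some Useful Lemmas}\label{app}

Assumptions~\ref{a1}--\ref{a4} are in force and $n$ is large. The positive constants $C$ and $c$ do not depend on $n$, on locations, on dates or on horizons. We write $\|\cdot\|_p$ for the $L^p$ norm and $\F_t$ for the $\sigma$-algebra generated by the innovations up to period $t$.

Let $Z_{it}^{(\ell)}$ be the part of \eqref{Z} with $s\ge\ell$. The forecast of $w_{it}$ at horizon $\ell$ is
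\[
w_{it}^{(\ell)}=\E(w_{it}\mid\F_{t-\ell})=\exp\big(Z_{it}^{(\ell)}\big)\big/\E\exp\big(Z_{it}^{(\ell)}\big).
\]
For $0<a\le1$, let $Z_n^a(t,x)$ and $W_n^a(t,x)$ be the values of $Z^{(\ell)}$ and $w^{(\ell)}$ for region $\lfloor Lx\rfloor$, period $\lceil nt\rceil$ and $\ell=\lceil an\rceil$. Define $V_n^a$, $\tau_n^a$ and $\tau_n^{\circ a}$ by \eqref{func} with $W_n^a$ in place of $W_n$.

The first lemma collects three known results.

\begin{lemma}\label{l1}
\begin{enumerate}
\item For martingale differences $d_j$ and $1\le p\le2$, $\E|\sum_jd_j|^p\le2\sum_j\E|d_j|^p$.
\item Let $Y_1$ and $Y_2$ be continuous centered Gaussian fields on a square, and suppose that the covariance function of $Y_1$ is everywhere at most that of $Y_2$. Let $I_j$ be the average of $\exp(Y_j-\var(Y_j)/2)$ over the square. Then $\E F(I_1)\le\E F(I_2)$ for every bounded continuous convex $F$ on $[0,\infty)$.
\item Consider a kernel on a planar square that is a sum of continuous non-negative covariance kernels and equals $\lambda^2\log(1/|x-y|)$ plus a bounded continuous function. If $\lambda^2<4$, the total mass of its multiplicative chaos has finite moments of all orders in $(0,4/\lambda^2)$.
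\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 is due to \citet{vBE}. Parts 2 and 3 are due to \citet{Kahane}; see also \citet[Section 2]{RV}.
\end{proof}

\begin{lemma}\label{l2}
\begin{enumerate}
\item We have $\psi_s\ge0$ and $\sum_j\psi_s(j)\le C$. Moreover,
\[
\psi_s(j)\le\frac{C}{s+1}\Big(1+\frac{|j|}{\sqrt{s+1}}\Big)^{-4}\quad(s\le n),\qquad \psi_s(j)\le\frac{Ce^{-cs/n}}{s+1}\quad(s\ge0).
\]
Hence $\sum_{s\ge\ell}\sum_j\psi_s(j)^3\le C/(\ell+1)$.
\item For $0\le\ell\le n$, $\var(Z_{it}^{(\ell)})\le\frac{\lambda^2}{2}\log\frac{n}{\ell+1}+C$. If $\kappa<\infty$, then $\var(Z_{it})=\frac{\lambda^2}{2}\log n+O(1)$.
\item Every finite family of variables $Z_n^a(t,x)$ converges in distribution, together with its covariances, to the corresponding family $X^a(t,x)$. For $\kappa=\infty$, this holds with $X^a=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\mf{R}=(1-\rho)\mf{M}\mf{S}^{-1}$ is stochastic. With $b_n=\kappa_n/(1-\rho)$, we have, entry by entry,
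\[
\mf{0}\le\mf{A}=\gamma\mf{I}_n+(1-\gamma-b_n/n)\mf{R}\le\bar{\mf{A}}:=\gamma\mf{I}_n+(1-\gamma)\mf{R}.
\]
So $\psi_s\ge0$ and $\sum_j\psi_s(j)=(1-b_n/n)^s/(1-\rho)$. For $\vartheta\in[-\pi,\pi]^2$, let $\hat\omega(\vartheta)=\sum_x\omega(x)\cos(\vartheta'x)$. The Fourier symbol of $\bar{\mf{A}}$ is the smooth periodic function
\[
\varphi(\vartheta)=\gamma+(1-\gamma)\frac{(1-\rho)\hat\omega(\vartheta)}{1-\rho\hat\omega(\vartheta)}=1-\frac D2|\vartheta|^2+O(|\vartheta|^4).
\]
Since $\varphi\ge2\gamma-1>-1$, and $\varphi=1$ only at the origin, $|\varphi(\vartheta)|\le e^{-c|\vartheta|^2}$. For $d=1,2$, the $(j,0)$ entry of $\bar{\mf{A}}^s\mf{S}^{-d}$ is $\sum_{l\in\mathbb{Z}^2}G_{s,d}(j+Ll)$, where
\[
G_{s,d}(x)=(2\pi)^{-2}\int e^{\mathrm{i}\vartheta'x}\varphi^s(1-\rho\hat\omega)^{-d}\,d\vartheta .
\]
Clearly $|G_{s,d}|\le C/(s+1)$. Because $|\nabla\varphi|\le C|\vartheta|$, the fourth derivatives of $\varphi^s(1-\rho\hat\omega)^{-d}$ are at most $C(s+1)^2e^{-cs|\vartheta|^2}$. Four integrations by parts then give
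\begin{equation}\label{G}
|G_{s,d}(x)|\le C(s+1)\big(\sqrt{s+1}+|x|\big)^{-4}.
\end{equation}
Take the shortest representative of $j$. The terms with $l\ne0$ sum to $O((s+1)/n^2)$, which for $s\le n$ is at most a constant times the bound \eqref{G} at $x=j$. This proves the first bound on $\psi_s$, and the second for $s\le n$. For $s>n$, use $\max_j\psi_s(j)\le(1-b_n/n)^{s-n}\max_j\psi_n(j)$. This proves part 1.

For part 2, note that $\sum_j\psi_s(j)^2=(\mf{A}^{2s}\mf{S}^{-2})_{00}$. The expansion of $\varphi$ gives $G_{2s,2}(0)=\{4\pi D(1-\rho)^2s\}^{-1}+O(s^{-2})$. Together with \eqref{G}, this yields
\[
\sigma^2(\bar{\mf{A}}^{2s}\mf{S}^{-2})_{00}=\frac{\lambda^2}{2s}+O(s^{-2}+n^{-1}),\qquad1\le s\le n.
\]
By part 1, the terms with $s=0$ or $s>n$ contribute $O(1)$ to the variance. The upper bound follows from $\mf{A}\le\bar{\mf{A}}$. If $\kappa<\infty$, then $\mf{A}\ge(1-C/n)\bar{\mf{A}}$, so replacing $\bar{\mf{A}}$ by $\mf{A}$ changes each term by $O(1/n)$.

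For part 3, first let $\kappa<\infty$, $i=\lfloor Lx\rfloor$ and $i'=\lfloor Lx'\rfloor$. The covariance of $Z_n^a(t,x)$ and $Z_n^{a'}(t',x')$ is the sum of $\sigma^2(\mf{A}^s\mf{S}^{-2})_{ii'}$ over $s=s_n,s_n+2,\dots$, where $s_n/n$ tends to the number $s_0>0$ in \eqref{cov}. Let $s/n\to\bar s>0$. The eigenvalue of $\mf{A}^s$ at frequency $2\pi l/L\in[-\pi,\pi]^2$ tends to $\exp\{-\bar s(b+2\pi^2D|l|^2)\}$ and is at most $Ce^{-c\bar s|l|^2}$ in absolute value, with $C$ depending on $\bar s$. Fourier inversion and dominated convergence give
\[
n(\mf{A}^s\mf{S}^{-2})_{ii'}\to(1-\rho)^{-2}e^{-b\bar s}g_{D\bar s}(x-x').
\]
The left side is at most $C(n/s)e^{-cs/n}$ by part 1. Since $\sigma^2/\{2(1-\rho)^2\}=\pi D\lambda^2$, the covariance tends to \eqref{cov}. The cubes of the coefficients of $Z_n^a$ sum to $O(1/(an))$, so Lyapunov's theorem gives the normal limit. If $\kappa=\infty$, then $\var(Z_n^a)\le C(an)^{-1}\sum_s(1-b_n/n)^s=C/(ab_n)\to0$.
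\end{proof}

\begin{lemma}\label{l3}
There is $p_0\in(1,2]$ with the following properties. Let $Y=\sum_e\psi_eu_e$ be the sum of any subset of the terms in \eqref{Z}, let $\Pi=e^Y/\E e^Y$, and let $1<p\le p_0$.
\begin{enumerate}
\item For $0\le\theta\le p_0$, $\log\E e^{\theta Y}=\theta^2\var(Y)/2+O(\sum_e\psi_e^3)$. Hence $\|\Pi\|_p\le Ce^{(p-1)\var(Y)/2}$, and in particular
\begin{equation}\label{wp}
\|w_{it}^{(\ell)}\|_p\le C\{n/(\ell+1)\}^{\lambda^2(p-1)/4},\qquad0\le\ell\le n.
\end{equation}
\item If $\var(Y)\le C_0$, then $\|\Pi-1\|_p\le C\var(Y)^{1/2}$, where $C$ depends on $C_0$.
\end{enumerate}
If $u_{it}$ is Gaussian, we may take $p_0=2$.
\end{lemma}
\begin{proof}
The matrix $\mf{S}^{-1}$ is positive definite with constant diagonal, and $\mf{A}$ is substochastic. So $\psi_s(j)\le\psi_0(0)\to\bar\psi\ge1$. By Assumption~\ref{a1}, we can choose $p_0\in(1,2]$ and $\theta_0\in(1,\nu/2)$ such that $p_0\psi_s(j)\le\theta_0$ for all $s$ and $j$. In the Gaussian case $\nu$ is arbitrary, so $p_0=2$ is allowed. We have
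\begin{equation}\label{mom}
\E\,|u_{it}|^3e^{\theta_0\max(u_{it},0)}<\infty .
\end{equation}
Thus $\Lambda(\theta):=\log\E e^{\theta u_{it}}=\sigma^2\theta^2/2+O(\theta^3)$ on $[0,\theta_0]$. Part 1 follows by independence and Lemma~\ref{l2}. If $\sum_e\psi_e^2>1/4$, part 2 follows from part 1. Otherwise $2\psi_e\le\theta_0$ for all $e$, and
\[
\E(\Pi-1)^2=\exp\Big\{\sum_e\big(\Lambda(2\psi_e)-2\Lambda(\psi_e)\big)\Big\}-1\le C\sum_e\psi_e^2.\qedhere
\]
\end{proof}

The next lemma is the main estimate. It works scale by scale in $L^p$, as \citet{Biggins} does for branching random walks. For $k=1,2$, put
\[
\zeta_k(p)=(p-1)\Big(\frac kp-\frac{\lambda^2}{4}\Big).
\]
This number is positive for $p>1$ close to one exactly when $\lambda^2<4k$.

\begin{lemma}\label{l4}
Let $1<p\le p_0$, $1/n\le a\le1$ and $|f|\le1$. If $\zeta_1(p)>0$, then
\[
\|V_n(t,f)-V_n^a(t,f)\|_p+\Big\|\sup_{t\in[0,1]}|\tau_n^\circ(t)-\tau_n^{\circ a}(t)|\Big\|_p\le Ca^{\zeta_1(p)}.
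\]
If $\zeta_2(p)>0$, then $\big\|\sup_{t\in[0,1]}|\tau_n(t)-\tau_n^a(t)|\big\|_p\le Ca^{\zeta_2(p)}$.
\end{lemma}
\begin{proof}
Let $0\le\ell<\ell'\le\min(2\ell+1,n)$ and $|f_i|\le1$. We first bound one forecast revision,
\[
R_t=F-\E(F\mid\F_{t-\ell'})=\frac1n\sum_if_i\big(w_{it}^{(\ell)}-w_{it}^{(\ell')}\big),\qquad\text{where } F=\frac1n\sum_if_iw_{it}^{(\ell)}.
\]
Cut the lattice into at most $Cn/\ell'$ rectangles $Q$ with at most $\sqrt{\ell'}$ points per side. Attach to $Q$ the block of innovations $\{u_{j,t-s}:j\in Q,\ \ell\le s<\ell'\}$, and let $\E_Q$ integrate out this block only. Let $Y_{iQ}$ be the contribution of the block to $Z_{it}$, and put $\Pi_{iQ}=e^{Y_{iQ}}/\E e^{Y_{iQ}}$. Then
\[
F-\E_QF=\frac1n\sum_if_i\,\big(\E_Qw_{it}^{(\ell)}\big)(\Pi_{iQ}-1),
\]
and the two random factors in each term are independent. A block has at most $\ell'^2$ elements, and its lags satisfy $\ell'/2\le s+1\le\ell'$. Lemmas~\ref{l2}(1) and \ref{l3}(2) therefore give
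\[
\|\Pi_{iQ}-1\|_p\le C\big(1+\mathrm{dist}(i,Q)/\sqrt{\ell'}\big)^{-4},\qquad\text{so that}\qquad\sum_i\|\Pi_{iQ}-1\|_p\le C\ell'.
\]
By Minkowski's inequality and \eqref{wp}, $\|F-\E_QF\|_p\le C(\ell'/n)^{1-\lambda^2(p-1)/4}$.

Now start from $\F_{t-\ell'}$ and reveal the blocks one at a time. This writes $R_t$ as a sum of martingale differences. By independence, the difference belonging to $Q$ is a conditional expectation of $F-\E_QF$. Jensen's inequality and Lemma~\ref{l1}(1) yield
\begin{equation}\label{rev}
\|R_t\|_p\le C(n/\ell')^{1/p}(\ell'/n)^{1-\lambda^2(p-1)/4}=C(\ell'/n)^{\zeta_1(p)}.
\end{equation}

Next we sum over time. The variable $R_t$ is $\F_t$-measurable and $\E(R_t\mid\F_{t-\ell'})=0$. So along each of the $\ell'$ residue classes of $t$ modulo $\ell'$, the $R_t$ are martingale differences. Doob's inequality and Lemma~\ref{l1}(1), applied to each class, give
\begin{equation}\label{time}
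\Big\|\max_{s\le n}\Big|\frac1n\sum_{t=1}^sR_t\Big|\Big\|_p\le C(\ell'/n)^{1-1/p}\|R_1\|_p .
\end{equation}
By \eqref{rev}, this is at most $C(\ell'/n)^{\zeta_2(p)}$. Inequality \eqref{time} also holds for $R_t=w_{0t}^{(\ell)}-w_{0t}^{(\ell')}$, and by \eqref{wp} its right side is then at most $C(\ell'/n)^{\zeta_1(p)}$.

Finally, add these bounds along the horizons $\ell_0=\lceil an\rceil$, $\ell_{m+1}=\lfloor\ell_m/2\rfloor$, which end at zero. The resulting series are geometric, and $\ell_0/n\le2a$.
\end{proof}

The proof uses only the non-negativity of the coefficients and upper bounds on them. It therefore applies also to $h_{it}/\E h_{it}$, for which $\psi_0(0)$ is replaced by $\psi_0(0)-1\ge0$ and the forecasts at horizons $\ell\ge1$ are unchanged. Taking $a=1/n$ shows that, for $\lambda^2<4$, the averages of $w_{it}$ and of $h_{it}/\E h_{it}$ are both within $o_p(1)$ of $n^{-1}\sum_iw_{it}^{(1)}=\var(n^{-1/2}\sum_ir_{it}\mid\F_{t-1})$.

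The last lemma locates the mass of $W^a$. For integers $J\ge1$ and $N\ge2$, put $a_l=4^{-N^l}$ for $l=1,\dots,J$. Given $z=(t,x)$, obtain $z_l$ by rounding $t$ down to a multiple of $a_l$, and the coordinates of $x$ down to multiples of $\sqrt{a_l}$. Define the event
\[
E_z=\{X^{a_l}(z_l)\le\Gamma_{a_l}\text{ for }l=1,\dots,J\}.
\]

\begin{lemma}\label{l5}
Let $\kappa<\infty$.
\begin{enumerate}
\item $\Prob(X^{a_l}(z)>\Gamma_{a_l})\le CN^{-l/2}a_l^{\lambda^2/4}$.
\item For fixed $J$, $\E[W^a(z)\one_{E_z}]\to2^{-J}$ as $N\to\infty$, uniformly in $z$ and $a\le a_J$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability in part 1 is at most $\Gamma_{a_l}^{-1/2}e^{-\Gamma_{a_l}/2}$, and \eqref{log} applies. For part 2, use $W^a(z)$ as a probability density. This preserves the covariances of the $X^{a_l}(z_l)$ and gives them the means $\cov(X^{a_l}(z_l),X^a(z))$. In \eqref{cov} we have $2a_l\le s_0\le3a_l$, and the squared spatial distance is at most $2a_l$. So these means equal $\Gamma_{a_l}+O(1)$. The grids are nested, so the same computation gives $\cov(X^{a_l}(z_l),X^{a_{l'}}(z_{l'}))=\Gamma_{a_l}+O(1)$ for $l<l'$. As $N\to\infty$, we have $\Gamma_{a_l}\to\infty$ and $\Gamma_{a_l}/\Gamma_{a_{l'}}\to0$. Under the new measure, the variables $\Gamma_{a_l}^{-1/2}\{X^{a_l}(z_l)-\Gamma_{a_l}\}$ are thus jointly normal with unit variances, and their means and correlations tend to zero uniformly.
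\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{p1}

\emph{Step 1: convergence of the forecasts.} Fix $a$, and put $W^a=1$ if $\kappa=\infty$. By Lemmas~\ref{l2}(3) and \ref{l3}(1), the finite-dimensional distributions of $W_n^a$ converge to those of $W^a$, and $\|W_n^a(z)\|_{p_0}$ is bounded in $n$ and $z$.

Each of $V_n^a(t,f)$, $\tau_n^a(t)$ and $\tau_n^{\circ a}(t)$ is the integral of $W_n^a$ times a bounded function against a probability measure. Replace the integral by an average over $J$ independent draws from that measure. By Lemma~\ref{l1}(1), the error is $O(J^{1/p_0-1})$ in $L^{p_0}$, uniformly in $n$, and the same holds for $W^a$. For fixed $J$, the averages converge in distribution. Hence every finite family of these integrals converges jointly, also when several values of $a$ are involved. The processes $\tau_n^a$ and $\tau_n^{\circ a}$ are increasing and their limits are continuous, so they converge in $C[0,1]$.

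\emph{Step 2: removing the horizon.} Let $\lambda^2<4$, and choose $p\le p_0$ with $\zeta_1(p)>0$. For $a'<a$ and $|f|\le1$, Step 1, Fatou's lemma and Lemma~\ref{l4} give $\|V^{a'}(t,f)-V^a(t,f)\|_p\le Ca^{\zeta_1(p)}$. So $V(t,f)$ exists, and
\begin{equation}\label{rate}
\|V(t,f)-V^a(t,f)\|_p\le Ca^{\zeta_1(p)}.
\end{equation}
The same argument applies to $\tau^{\circ a}$, and for $\lambda^2<8$ to $\tau^a$, with the maximum over any finite set of dates inside the norm. By continuity, it holds with the supremum over $[0,1]$. Thus $\tau^\circ$ and $\tau$ exist and are continuous. Step 1, Lemma~\ref{l4} and the approximation theorem for weak convergence \citep[Theorem 3.2]{Billingsley} now give the convergence of $V_n$, $\tau_n$ and $\tau_n^\circ$, including the case $\kappa=\infty$. If $\kappa_n/n$ is bounded away from zero, then $\sum_j\psi_s(j)$ decays geometrically and $\var(Z_{it})\le C$. In that case \eqref{wp}, and hence Lemma~\ref{l4}, holds with $\lambda$ replaced by zero.

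The limit depends on the innovations only through $\sigma$. We may therefore derive \eqref{rate} from a model with Gaussian $u_{it}$. It follows that \eqref{rate} holds for every $p\in(1,2]$ with $\zeta_1(p)>0$.

\emph{Step 3: positivity.} Expand $\xi$ in an orthonormal basis $(\phi_j)$ of bounded functions. The coefficient of $\xi(\phi_j)$ in $X^a(z)$ is at most $\sup|\phi_j|\int K$ in absolute value, uniformly in $a$ and $z$. Deleting finitely many terms thus multiplies $W^a$ by a random factor that is bounded away from zero and infinity, uniformly in $a$ and $z$. So, up to null sets, $\{V(t,\one_Q)=0\}$ is a tail event of the independent variables $\xi(\phi_j)$, for every square $Q$. Its probability is zero, because $\E V(t,\one_Q)>0$. The same argument applies to the increments of $\tau$ and $\tau^\circ$ between rational dates.

\emph{Step 4: prices.} Given all $|\e_{it}|$, the variables $r_{it}/n$ are independent and symmetric, and $P_n(s/n)$ has variance $\tau_n(s/n)$. Each $(r_{it}/n)^2$ is at most the largest one-period increment of $\tau_n$. Consider any deterministic sequence of arrays $(w_{it})$ for which $\tau_n$ converges uniformly to a continuous function. Lindeberg's condition then holds, and by the invariance principle for independent summands, $P_n$ converges to Brownian motion composed with that function. Since $\tau_n$ is tight in $C[0,1]$, the Prokhorov distance between the conditional laws of $P_n$ and $B\circ\tau_n$ tends to zero in probability. This gives the joint convergence. The proof for $P_n^\circ$ is the same.

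\emph{Step 5: at and above the thresholds.} Each of $V_n(t)$, $\tau_n^\circ(1)$ and $\tau_n(1)$ has the form $I_n=\int W_n\,d\varpi$ for a probability measure $\varpi$. As $z$ ranges over the support of $\varpi$, the point $z_l$ takes at most $2a_l^{-k}$ values, where $k=1$ in the first two cases and $k=2$ in the third. Suppose that $\lambda^2\ge4k$, and define $E_{z,n}$ like $E_z$, with $Z_n^{a_l}$ in place of $X^{a_l}$. Then
\[
\E\min(I_n,1)\le\Prob(E_{z,n}\text{ fails for some }z\in\operatorname{supp}\varpi)+\int\E[W_n(z)\one_{E_{z,n}}]\,d\varpi(z).
\]
By Lemmas~\ref{l2}(3) and \ref{l5}(1), the upper limit of the first term is at most $CN^{-1/2}$. Because dates were rounded down, $E_{z,n}\in\F_{\lceil nt\rceil-\lceil a_Jn\rceil}$. So we may replace $W_n(z)$ by $W_n^{a_J}(z)$ in the second term. By Step 1 and uniform integrability, that term converges to $\int\E[W^{a_J}(z)\one_{E_z}]\,d\varpi(z)$. Let $N\to\infty$ and use Lemma~\ref{l5}(2), and then let $J\to\infty$. We obtain $\E\min(I_n,1)\to0$.\qed

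\section{Proof of Theorem~\ref{t2}}\label{p2}

\emph{Parts 1 and 2.} For $\lambda^2<4$, the bound \eqref{rate} is uniform in $t$. So $V^a$ converges in $L^1(dt\otimes d\Prob)$ to a measurable version of $V$, and $\tau(t)=\int_0^tV(s)\,ds$.

Now let $4\le\lambda^2<8$, and let $O$ be the set of $t\in[0,1)$ such that $E_{(t,x)}$ fails for some $x$. At a fixed date, there are $a_l^{-1}$ grid points at level $l$. By Lemma~\ref{l5}(1), the expected length of $O$ is at most $CN^{-1/2}$. The set $O$ is a union of intervals from a fixed finite partition, so
\[
\E\int_{[0,1)\setminus O}d\tau=\lim_{a\to0}\E\int_{[0,1)\setminus O}d\tau^a\le\sup_{z,\,a\le a_J}\E[W^a(z)\one_{E_z}].
\]
Let $\tau'$ be the density of the absolutely continuous part of $d\tau$. By Lemma~\ref{l5}(2),
\[
\E\int_0^1\min(\tau',1)\,dt\le CN^{-1/2}+2^{-J}+o(1)\qquad\text{as }N\to\infty.
\]
Since $J$ is arbitrary, $\tau'=0$ almost everywhere, almost surely. For $\tau^\circ$, let $O$ be the set of $t$ such that $E_{(t,0)}$ fails. Only one grid point per level is involved, so the same proof works for every $\lambda^2<4$.

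\emph{Part 3.} We use an integration by parts argument from spin glass theory. See \citet{AZ} for Gaussian log-correlated fields, and \citet{CH} for the approximate formula under non-Gaussian noise.

Let $z=(i,t)$ range over the $n^2$ pairs with $1\le t\le n$. Write $Z_z=\sum_e\psi_{ze}u_e$, where $e$ indexes the innovations. Let $\langle\cdot\rangle$ denote the average over independent draws $z$ and $z'=(i',t')$ with probabilities proportional to $e^{Z_z}$, or equivalently to $w_z$. Put $\theta=\sqrt8/\lambda<1$. By Jensen's inequality and Lemmas~\ref{l2}(2) and \ref{l3}(1),
\begin{equation}\label{max}
\E\langle Z_z\rangle\le\E\max_zZ_z\le\frac1\theta\log\sum_z\E e^{\theta Z_z}\le\frac{2+\theta^2\lambda^2/4}{\theta}\log n+C=\sqrt2\,\lambda\log n+C.
\end{equation}

Fix $e$ and all other innovations. Regard $F_e=\langle\psi_{ze}\rangle$ and $T_e=\langle\psi_{ze}^3\rangle$ as functions of $u_e$. Then $F_e'=\langle\psi_{ze}^2-\psi_{ze}\psi_{z'e}\rangle$, and $F_e''$ is a third central moment, so $|F_e''|\le8T_e$. Since $0\le\psi_{ze}\le\theta_0$, the function $T_e$ is non-decreasing, and $T_e(x)\le T_e(0)e^{\theta_0\max(x,0)}$. Expand $F_e$ and $F_e'$ around zero and use \eqref{mom}. Writing $\E_e$ for the expectation over $u_e$, we get
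\[
\big|\E_e[u_eF_e(u_e)]-\sigma^2\E_eF_e'(u_e)\big|\le CT_e(0)\le\frac{C\,\E_eT_e(u_e)}{\Prob(u_e\ge0)}.
\]
Take expectations and sum over $e$. For fixed $n$, all series converge absolutely. Since $\sum_eT_e\le C$ by Lemma~\ref{l2}(1),
\[
\E\langle Z_z\rangle=\var(Z_{it})-\E\langle\cov(Z_z,Z_{z'})\rangle+O(1).
\]
With \eqref{max} and Lemma~\ref{l2}(2), this yields
\[
\E\langle\cov(Z_z,Z_{z'})\rangle\ge\frac{\lambda^2}{2}\Big(1-\frac{\sqrt8}{\lambda}\Big)\log n-C.
\]
The covariance never exceeds $\frac{\lambda^2}{2}\log n+C$. If $|t-t'|>\eta n/3$, Lemma~\ref{l2}(1) bounds it by $C\sum_{s>\eta n/3}s^{-1}e^{-cs/n}$, which is bounded in $n$. Hence
\[
\liminf_{n\to\infty}\E\big\langle\one\{|t-t'|\le\eta n/3\}\big\rangle\ge c_0:=1-\sqrt8/\lambda.
\]
For large $n$, the bracket is at most $\Theta_n(\eta)$. This proves \eqref{share}.

Since $\Theta_n\le1$, the event $\{\Theta_n(\eta)\ge c_0/2\}$ has probability at least $c_0/2-o(1)$. Condition on all $|\e_{it}|$ and suppose that this event occurs. The increment of $P_n$ over the maximizing window is a sum with independent random signs. Its variance is at least $c_0\tau_n(1)/2$ and its kurtosis is at most three. By the Paley--Zygmund inequality, its absolute value is at least $\{c_0\tau_n(1)\}^{1/2}/2$ with probability at least $1/12$. By Kolmogorov's inequality, $\sup|P_n|>5\tau_n(1)^{1/2}$ with probability at most $1/25$. Therefore, for every $\eta>0$,
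\[
\liminf_{n\to\infty}\Prob\left(\frac{\sup_{|t-s|\le\eta}|P_n(t)-P_n(s)|}{\sup_t|P_n(t)|}\ge\frac{\sqrt{c_0}}{10}\right)\ge\frac{c_0}{50}.
\]
The ratio is unchanged when $P_n$ is multiplied by $c_n$, and it is continuous at every non-zero element of $C[0,1]$. A limit of the stated kind would thus satisfy the same bound for every $\eta$. But its ratio tends to zero almost surely as $\eta\to0$, which is a contradiction.\qed

\section{Proof of Theorem~\ref{t3}}\label{p3}

By stationarity, we may take $t=0$. Note that $\zeta_1(p_*)=H$.

\emph{Step 1: upper bound on the increments.} Put $U^a(t)=V^a(t+a)$, so that $V(t)=\lim_{a\to0}U^a(t-a)$. By \eqref{cov}, the Gaussian family $X^a(t+a,x)$ has covariance $\Gamma(|t-t'|+a+a',x-x')$. Its law is therefore invariant under $t\mapsto-t$. It follows that $\tilde V(t)=\lim_{a\to0}U^a(t+a)$ exists in $L^{p_*}$, and that $(\tilde V(-\Delta),U^\Delta(0))$ has the same law as $(V(\Delta),U^\Delta(0))$.

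We claim that $\tilde V(t)=V(t)$ almost surely. For continuous $\phi$ with compact support,
\[
\E\big[V^a(s)\,e^{\xi(\phi)-\var(\xi(\phi))/2}\big]=\int_{\T}\exp\big\{\cov(X^a(s,x),\xi(\phi))\big\}\,dx.
\]
Since $K$ is integrable, the right side has the same limit as $a\to0$ for $s=t$ and for $s=t+2a$. The variables $e^{\xi(\phi)}$ span a dense subspace of $L^q$ for every finite $q$ \citep[Chapter 2]{Janson}, so the claim follows. By the triangle inequality and \eqref{rate},
\begin{equation}\label{upper}
\|V(\Delta)-V(-\Delta)\|_{p_*}\le2\|V(\Delta)-V^\Delta(\Delta)\|_{p_*}\le C\Delta^H.
\end{equation}

\emph{Step 2: the size of the forecast masses.} For the lower bound, let $\mathcal{G}$ be the $\sigma$-algebra generated by $\xi$ before time zero. Both $V(0)$ and $X^\Delta(\Delta,\cdot)$ are $\mathcal{G}$-measurable. Cut $\T$ into equal squares $Q$ with area $|Q|\in[\Delta/4,\Delta]$, and put
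\[
M_Q=|Q|\inf_{x\in Q}W^\Delta(\Delta,x),\qquad\Sigma^2=\sum_QM_Q^2.
\]
We show that
\begin{equation}\label{Sigma}
\Prob(\Sigma\ge\Delta^{H+\eta})\to1\qquad\text{for every }\eta>0.
\end{equation}
The Fourier series of $g_s$ gives $g_s(0)-g_s(x)\le C|x|^2/s^2$. So the increment of $X^\Delta(\Delta,\cdot)$ between $x$ and $x'$ has variance at most $C|x-x'|^2/\Delta$. By Dudley's bound and Gaussian concentration, the oscillation on each square has Gaussian tails with constants free of $\Delta$. The largest oscillation is therefore $O_p(\sqrt{\log(1/\Delta)})$. Hence, by \eqref{log},
\[
\Sigma^2\ge\Delta^{1+\lambda^2/2-\Phi_\Delta(2)+o_p(1)},\qquad\text{where}\quad\Phi_\Delta(\theta)=\frac{\log\int_{\T}e^{\theta X^\Delta(\Delta,x)}\,dx}{\log(1/\Delta)}.
\]
Let $0<\theta<p_*$, so that $\theta\lambda<2$. Theorem~\ref{t1}(1), with $\theta\sigma$ in place of $\sigma$, shows that $\int\exp(\theta X^\Delta-\theta^2\Gamma_\Delta/2)\,dx$ converges in distribution to a positive finite limit. Thus $\Phi_\Delta(\theta)\to\theta^2\lambda^2/4$ in probability. The function $\Phi_\Delta$ is convex. Extend a chord between two points below $p_*$ to $\theta=2$, and let both points approach $p_*$. This gives
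\[
\Phi_\Delta(2)\ge\lambda^2p_*(4-p_*)/4-o_p(1).
\]
In both cases of \eqref{H}, we have $1+\lambda^2/2-\lambda^2p_*(4-p_*)/4=2H$. This proves \eqref{Sigma}.

\emph{Step 3: the new noise does not remove these masses.} For $a<\Delta$, put $Y^a=X^a(\Delta,\cdot)-X^\Delta(\Delta,\cdot)$, which is independent of $\mathcal{G}$. The average of $\exp(Y^a-\var(Y^a)/2)$ over $Q$ is a positive martingale as $a$ decreases. Call its limit $\chi_Q$.

By \eqref{cov} and \eqref{log}, the covariance of $Y^a$ on $Q$ is at most $\frac{\lambda^2}{2}\log\{\Delta/(a+|x-x'|^2)\}+C$. Rescale $Q$ onto $Q_0=[0,1/2]^2$. By \eqref{log} again, the rescaled covariance is at most that of $X^{a/\Delta}(0,\cdot)+C_1\mathcal{N}$, for a constant $C_1$ and an independent standard normal $\mathcal{N}$. Apply Lemma~\ref{l1}(2) and let $a\to0$. For $\eta>0$, we obtain
\[
\E e^{-\chi_Q/\eta}\le\E\exp\big\{-4V(0,\one_{Q_0})\,e^{C_1\mathcal{N}-C_1^2/2}/\eta\big\}.
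\]
The right side does not depend on $\Delta$ or $Q$, and it tends to zero with $\eta$ because $V(0,\one_{Q_0})>0$. So $\Prob(\chi_Q\le\eta)\to0$ as $\eta\to0$, uniformly in $\Delta$ and $Q$.

Put $\Xi=\Sigma^{-1}\sum_QM_Q^2\chi_Q$. If $\Xi<\eta\Sigma/2$, the squares with $\chi_Q\le\eta$ carry more than half of $\Sigma^2$. By Markov's inequality given $\mathcal{G}$, this has probability at most $2\max_Q\Prob(\chi_Q\le\eta)$. Together with \eqref{Sigma}, this shows that
\begin{equation}\label{Xi}
\Prob(\Xi\ge\Delta^{H+\eta})\to1\qquad\text{for every }\eta>0.
\end{equation}

\emph{Step 4: lower bound on the increments.} Define $\phi(s,y)=(\Delta|Q|)^{-1/2}M_Q/\Sigma$ for $0<s<\Delta$ and $y\in Q$, and $\phi=0$ at other times. This function is non-negative and $\mathcal{G}$-measurable, and $\int\phi^2=1$. For $0\le\theta\le1$, let $V_{[\theta]}$ be the value of $V(\Delta)$ computed from the noise $\xi+\theta\phi$. The shift leaves $V(0)$ unchanged. By the Cameron--Martin formula, applied given $\mathcal{G}$, the law of the shifted noise has density $\exp(\theta\xi(\phi)-\theta^2/2)$ with respect to that of $\xi$, and $\xi(\phi)$ is standard normal. So $V_{[\theta]}$ is well defined as an almost sure limit. For every $d>0$, the Cauchy--Schwarz inequality gives
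\begin{equation}\label{CM}
\Prob(|V(\Delta)-V(0)|\le d)^2\le e\,\Prob(|V_{[\theta]}-V(0)|\le d).
\end{equation}

The shift adds $\theta\phi_a(x)$ to $X^a(\Delta,x)$, where
\[
\phi_a(x)=\int_a^\Delta\!\int_{\T}K(s,x-y)\,\phi(\Delta-s,y)\,dy\,ds.
\]
For $x\in Q$ and $\Delta/2\le s\le\Delta$, we have $\int_QK(s,x-y)\,dy\ge c$. Hence $\phi_a\ge cM_Q/\Sigma$ on $Q$ when $a\le\Delta/2$. For $\theta'>\theta\ge0$, use $e^{\theta'\phi_a}-e^{\theta\phi_a}\ge(\theta'-\theta)\phi_a$ and $V(\Delta,\one_Q)\ge M_Q\chi_Q$. Letting $a\to0$, we get
\[
V_{[\theta']}-V_{[\theta]}\ge c(\theta'-\theta)\,\Xi .
\]
Take $\theta=1/J,2/J,\dots,1$. If $c\,\Xi>2Jd$, at most one of these $J$ values of $V_{[\theta]}$ lies within $d$ of $V(0)$. Averaging \eqref{CM} over them gives
\[
\Prob(|V(\Delta)-V(0)|\le d)^2\le e\big\{J^{-1}+\Prob(c\,\Xi\le2Jd)\big\}.
\]
Put $d=\Delta^{H+\eta}$. Let $\Delta\to0$, using \eqref{Xi} with $\eta/2$, and then let $J\to\infty$. We conclude that $|V(\Delta)-V(0)|>\Delta^{H+\eta}$ with probability tending to one.

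This lower bound and \eqref{upper} prove both statements about $V$ in part 1. The statement about $\log V$ follows from the mean value theorem, since $V$ is stationary and positive.

\emph{Step 5: the one-period return.} Choose $p\le p_0$ with $\zeta_1(p)>0$. By \eqref{wp}, $\E\sum_i(w_{i0}/n)^p\le Cn^{-p\zeta_1(p)}$, so $\max_iw_{i0}/n\to0$ in probability. Given all $|\e_{it}|$, the return $n^{-1/2}\sum_ir_{i0}$ is a sum with independent random signs and variance $V_n(0)$. Lindeberg's theorem and Theorem~\ref{t1}(1) give the limit $V(0)^{1/2}\mathcal{N}$.

It remains to show that $\E V(0)^q$ is finite for $0<q<4/\lambda^2$ and infinite for $q>4/\lambda^2$. The variable $V(0)$ is the total mass of the multiplicative chaos with kernel $\Gamma(0,x-y)$. By the integral formula for $\Gamma$, this kernel has the form required in Lemma~\ref{l1}(3) on each of four squares of side $1/2$. This gives finiteness.

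Now let $q>4/\lambda^2>1$, and take the squares of Step 2. By \eqref{log}, the average $\bar X_Q$ of $X^\Delta(0,\cdot)$ over $Q$ has variance $\Gamma_\Delta+O(1)$. Since $V^\Delta(0)$ is a conditional expectation of $V(0)$, Jensen's inequality and the superadditivity of $x^q$ give
\[
\E V(0)^q\ge\sum_Q\E\Big(\int_QW^\Delta(0,x)\,dx\Big)^q\ge\sum_Q|Q|^q\,\E e^{q\bar X_Q-q\Gamma_\Delta/2}\ge c\,\Delta^{(q-1)(1-\lambda^2q/4)}.
\]
The right side tends to infinity as $\Delta\to0$.\qed

\end{document}
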